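# Concavity of the Exact Probability of Correct Selection and Optimal Finite Budget Allocation in Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budget allocation in ranking and selection is usually based on a bound, a large deviations rate or an expansion of the probability of correct selection (PCS). We show that for Gaussian alternatives the exact problem is already a convex program. The allocations with $\mathrm{PCS}\ge\Phi(1/\sqrt{12})\approx0.614$ form a convex set, on which $[\Phi^{-1}(\mathrm{PCS})]^{2/3}$ is concave. This holds for any number of alternatives and any means, variances and budget. The exponent $2/3$ is best possible. Consequently, PCS is log-concave above approximately $0.638$ and concave above $\Phi(1/\sqrt3)\approx0.718$, and both thresholds are sharp. We deduce uniqueness of the optimal allocation, exact optimality conditions, and an algorithm that finds the least budget for a target PCS together with a certificate of optimality. The results follow from a new inequality for the Gaussian measure of an arbitrary convex set as a function of the mean and the precision matrix.

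## 1. Introduction

In ranking and selection (R&S), a fixed number of simulation replications is divided among $k$ alternatives, and the alternative with the largest sample mean is selected. The basic design problem is to find the division that maximizes the probability of correct selection (PCS). This paper studies that problem for Gaussian outputs and static allocations, without approximating the objective.

The standard methods optimize a substitute for PCS. Optimal computing budget allocation starts from a Bonferroni bound (Chen et al. 2000). Glynn and Juneja (2004) use the large deviations rate, which is concave in the sampling ratios but does not depend on the budget. Shi, Peng and Tuffin (2024) restore this dependence through a Bahadur–Rao type expansion. They show that its even-order truncations lead to convex programs with unique solutions.

These results do not determine the optimizer of PCS itself at a given budget, and there are reasons to expect the exact problem to be badly behaved. PCS can decrease when replications are added (Peng et al. 2015). The value of information in Bayesian R&S is not concave (Frazier and Powell 2010). When Shi et al. (2024) refine their expansion to include simultaneous incorrect comparisons, the resulting objective is neither convex nor continuous. They also observe that the *low-confidence scenario*, in which these effects matter, lacks a quantitative definition.

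We prove that the exact problem is convex once PCS reaches an absolute constant. Let $q_0=\Phi(1/\sqrt{12})\approx0.614$. In every instance, the set of allocations with $\mathrm{PCS}\ge q_0$ is convex, and $[\Phi^{-1}(\mathrm{PCS})]^{2/3}$ is concave on it. We also characterize all continuous increasing transformations of PCS that are concave in every instance above this level. This gives the exact thresholds for concavity and log-concavity.

Three consequences follow for allocation.

- If the budget permits a PCS of $q_0$, the optimal allocation is unique. It is characterized by two balance conditions involving only one-dimensional integrals.
- For $k\ge3$, the classical balance equation between the best alternative and the others becomes a strict inequality, with an explicit correction.
- For any target $q\ge q_0$, the reciprocal of the required budget is concave on the whole simplex of sampling ratios. It is an exact finite budget counterpart of the large deviations rate.

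To our knowledge, no such convexity result was available for the exact PCS. The closest result is on monotonicity. Fogarty (2026, Corollary 2.2) shows that decreasing the covariance of a centered Gaussian vector cannot decrease the probability of a closed convex set, provided that probability is at least $1/2$. Convexity at high probability levels has been studied for chance constraints with independent components (Henrion and Strugarek 2008). It has also been studied for decoding error rates as functions of a scalar signal-to-noise ratio, with thresholds that depend on the dimension (Loyka et al. 2013). In R&S the comparisons are dependent, all $k$ precisions vary separately, and $k$ may be large.

Our work also belongs to the literature on Gaussian inequalities. The inequality of Ehrhard (1983) gives concavity of $\Phi^{-1}(\mathrm{PCS})$ in the means when the covariance is fixed. The (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey (2004) treats changes of scale for symmetric convex sets, and it fails for general convex sets containing the origin (Nayar and Tkocz 2013). Milman, Nakamura and Tsuji (2026) prove a Brunn–Minkowski inequality with different covariance matrices for sets whose Gaussian barycenters are at the origin. The region of correct selection is neither symmetric nor centered. Our inequality replaces these assumptions by a lower bound on the measure.

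The proof decomposes the Gaussian measure into one-dimensional Gaussian measures that all give the convex set the same probability. This step uses the stochastic localization of Eldan (2013) with projected noise, an idea found in Klartag (2018) and in the survey of Kook and Vempala (2025). The new step is a second-variation inequality, obtained by reweighting and moving these one-dimensional measures with Girsanov's theorem. For a stochastic proof of Ehrhard's inequality at fixed covariance, see van Handel (2018).

Section 2 states the main results, and Section 3 proves them. Section 4 treats allocation. Section 5 discusses low confidence and other selection problems, and Section 6 concludes. Elementary estimates are proved in the appendix.

## 2. Setting and Main Results

### 2.1. Notations

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma_d$. We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, and $\preceq$ for the positive semidefinite order. Angle brackets denote quadratic variation and covariation of continuous martingales. Throughout,
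$$q_0:=\Phi(1/\sqrt{12})\approx0.614 .$$

### 2.2. Ranking and Selection

An *instance* consists of $k\ge2$ alternatives with independent outputs $N(m_i,\sigma_i^2)$, where $\sigma_i>0$ and $m_1>m_2\ge\dots\ge m_k$. An *allocation* is a vector $\mathbf T=(T_1,\dots,T_k)\in(0,\infty)^k$. Its budget is $T=\sum_iT_i$, and its sampling ratios are $\mathbf p=\mathbf T/T$. As is customary, sample sizes are real numbers; Remark 2 addresses rounding. The sample means are independent, with $\bar X_i\sim N(m_i,\sigma_i^2/T_i)$, and the PCS is
$$P(\mathbf T)=\mathbb P\Big(\bar X_1>\max_{j\ge2}\bar X_j\Big).$$

For a set $K\subset\mathbb R^d$, a mean $m\in\mathbb R^d$ and a precision matrix $A\succ0$, define
$$u_K(m,A)=\mathbb P\big(N(m,A^{-1})\in K\big).$$
Then
$$P(\mathbf T)=u_K(m,A),\qquad K=\{x:x_1\ge x_j\text{ for all }j\},\qquad A=\operatorname{diag}(T_i/\sigma_i^2).\tag{1}$$
Here $K$ is convex and $A$ is linear in the allocation.

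### 2.3. The Concavity Theorem

**Theorem 1 (Main).** *Let $K\ne\mathbb R^d$ be a closed convex set with nonempty interior. Then the set $\{(m,A):u_K(m,A)\ge q_0\}$ is convex, and*
$$(m,A)\longmapsto\big[\Phi^{-1}(u_K(m,A))\big]^{2/3}$$
*is concave on it.*

The following example shows where the exponent comes from. It is verified in the appendix.

**Example 1 (Many alternatives).** Let $S\subset(0,\infty)\times\mathbb R$ be compact and let $\varepsilon>0$. There are an instance and an affine map $(x,a)\mapsto\mathbf T(x,a)$, sending $S$ to allocations with a common budget, such that
$$\big|P(\mathbf T(x,a))-\Phi(a\sqrt x)\big|\le\varepsilon\qquad\text{for all }(x,a)\in S.$$
Here $x$ is the sample size of the best alternative. The parameter $a$ is the gap between its mean and the largest of many competing sample means, and it widens as the competitors are sampled. On the line $x=a=t$, the limiting PCS is $\Phi(t^{3/2})$.

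**Theorem 2.**

(i) *In every instance and for every $q\in[q_0,1)$, the set $D_q=\{\mathbf T:P(\mathbf T)\ge q\}$ is convex, and $[\Phi^{-1}(P)]^{2/3}$ is concave on it.*

(ii) *Let $F$ be continuous and increasing on an open interval $\mathcal I\subset(q_0,1)$. The following are equivalent.*

- (a) *In every instance, $F(P)$ is concave along every segment of allocations with a common budget on which $P$ takes values in $\mathcal I$.*
- (b) *The function $t\mapsto F(\Phi(t^{3/2}))$ is concave on its domain.*

Let $z_\star\approx0.354$ be the positive root of $3z\,(z+\phi(z)/\Phi(z))=1$, and put
$$q_1=\Phi(z_\star)\approx0.638,\qquad q_2=\Phi(1/\sqrt3)\approx0.718 .$$

**Corollary 1.** *In every instance, $\log P$ is concave on $D_{q_1}$ and $P$ is concave on $D_{q_2}$. Neither constant can be lowered, even at a fixed budget. The exponent $2/3$ cannot be raised on any interval of levels in $(q_0,1)$.*

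## 3. Methodology

Theorem 1 reduces to a bound on a second derivative. After an affine change of coordinates, any line in $(m,A)$-space has the form $(\theta v,\,I-2\theta H)$, with $v\in\mathbb R^d$ and $H$ symmetric. We write
$$u(\theta)=u_K(\theta v,\,I-2\theta H),\qquad q=u(0)=\Phi(z).$$
The function $u$ is smooth near $0$.

In Sections 3.1 and 3.2 we assume that $z>0$ and that
$$K=L\times(-\infty,R]\tag{2}$$
for a closed convex set $L\subset\mathbb R^{d-1}$ and a real number $R$. Assumption (2) is removed in Section 3.3. We use standard stochastic calculus, as in Revuz and Yor (1999).

### 3.1. Gaussian Needles of Equal Probability

We begin with a standard fact.

**Lemma 1.** *Let $M$ be a continuous local martingale in $\mathbb R^d$ with $M_0=0$ and $\langle M\rangle_\infty\preceq I$. Let $Z\sim N(0,I)$ be independent of $\mathcal F_\infty$. Given $\mathcal F_t$, the vector $M_\infty+(I-\langle M\rangle_\infty)^{1/2}Z$ has law $N(M_t,\,I-\langle M\rangle_t)$.*

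*Proof.* For each $a\in\mathbb R^d$, the process $\exp\{\mathrm i\,a\cdot M_t-\frac12a^\top(I-\langle M\rangle_t)a\}$ is a bounded local martingale, hence a martingale. Its terminal value is the characteristic function of the stated vector given $\mathcal F_\infty$. Condition on $\mathcal F_t$. ∎

**Lemma 2.** *On a Brownian filtration there are a continuous martingale $M$ with $M_0=0$ and an $\mathcal F_\infty$-measurable vector $\xi$ such that, almost surely,*
$$\langle M\rangle_\infty+\xi\xi^\top=I,\qquad \gamma_1\{\zeta\in\mathbb R:M_\infty+\zeta\xi\in K\}=q.\tag{3}$$

*Proof.* Put $U(x,\Sigma)=u_K(x,\Sigma^{-1})$. By (2), $\partial U/\partial x_d<0$. Hence the orthogonal projection $\Pi(x,\Sigma)$ onto $(\Sigma^{1/2}\nabla_xU)^\perp$ is a smooth function of $(x,\Sigma)$ for $\Sigma\succ0$. For a standard Brownian motion $W$, solve
$$dM_t=\Sigma_t^{1/2}\Pi_t\,dW_t,\qquad d\Sigma_t=-\Sigma_t^{1/2}\Pi_t\Sigma_t^{1/2}\,dt,\qquad (M_0,\Sigma_0)=(0,I),$$
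where $\Pi_t=\Pi(M_t,\Sigma_t)$. We have $\langle M\rangle_t=I-\Sigma_t$ and $e^{-t}I\preceq\Sigma_t\preceq I$. The solution therefore exists for all time and converges as $t\to\infty$.

Since $\Pi_t$ has rank $d-1$,
$$-\frac{d}{dt}\operatorname{tr}\Sigma_t\ge\operatorname{tr}\Sigma_t-\lambda_{\max}(\Sigma_t).$$
The right side is thus integrable over $[0,\infty)$, so its limit is zero. Hence $\Sigma_\infty$ has rank at most one, and we write $\Sigma_\infty=\xi\xi^\top$.

The heat equation $\partial_\Sigma U=\frac12\nabla_x^2U$ and Itô's formula give
$$dU(M_t,\Sigma_t)=\nabla_xU\cdot dM_t=0 .$$
By Lemma 1, the $\gamma_1$-measure in (3) has conditional expectation $U(M_t,\Sigma_t)=q$ given $\mathcal F_t$. Let $t\to\infty$. ∎

We call the line $\zeta\mapsto M_\infty+\zeta\xi$ a *needle*. By convexity, it meets $K$ for $\zeta$ in an interval $[-z_2,z_1]$. Choose the sign of $\xi$ so that $z_1\le z_2$. Then
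$$\bar\Phi(z_1)+\bar\Phi(z_2)=\bar\Phi(z),\qquad z\le z_1\le z_2\le\infty.\tag{4}$$
In the rest of Section 3, sums run over those $i\in\{1,2\}$ with $z_i<\infty$. Put $\varepsilon_1=1$ and $\varepsilon_2=-1$.

The boundary of $K$ is a null set, so by Lemma 1 the needle almost surely meets the interior of $K$. Every supporting hyperplane at an endpoint is therefore transversal to the needle. Thus there are vectors $\nu_i$ with
$$\nu_i\cdot\xi=\varepsilon_i,\qquad K\subset\{y:\nu_i\cdot(y-M_\infty)\le z_i\}.\tag{5}$$
We take $\nu_i$ of least norm, which is a measurable choice. Finally, set
$$y_i=H\nu_i,\qquad x_i=\varepsilon_i\,y_i\cdot\xi .$$
Since $|\xi|\le1$, we have $|x_i|\le|y_i|$.

### 3.2. Second Variation

The vectors $\nu_i$ need not be bounded. The next estimate, proved in the appendix, justifies passing to the limit under the expectation.

**Lemma 3.** *For each $z>0$ there is a constant $C$ such that, whenever $\tilde z\ge z$, $t\in\mathbb R$ and $|x|,|s|,|\delta|\le1/2$,*
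$$e^{\delta}\Big[\Phi\Big(\frac{\tilde z+t+s}{1+x}\Big)-\Phi(\tilde z)\Big]+e^{-\delta}\Big[\Phi\Big(\frac{\tilde z-t+s}{1-x}\Big)-\Phi(\tilde z)\Big]\le C\phi(\tilde z)\,(x^2+\delta^2+|s|).$$

For $\Lambda\in L^2(\mathcal F_\infty)$, we also write $\Lambda$ for the continuous martingale $\mathbb E[\Lambda\mid\mathcal F_t]$, and we put $b=\langle M,\Lambda\rangle_\infty\in\mathbb R^d$. By the Kunita–Watanabe inequality and (3), almost surely,
$$(y\cdot b)^2\le\|y\|^2\,\langle\Lambda\rangle_\infty\quad\text{for all }y\in\mathbb R^d,\qquad\text{where }\ \|y\|^2:=|y|^2-(y\cdot\xi)^2.\tag{6}$$

**Proposition 1.** *We have $\mathbb E\sum_iz_i\phi(z_i)|\nu_i|^2<\infty$. For every $\Lambda\in L^2(\mathcal F_\infty)$,*
$$u''(0)+2\,\mathbb E[\Lambda]\,u'(0)\le\mathbb E\sum_i\phi(z_i)\Big\{\frac{(\Lambda-x_i)^2}{z_i}+2\,y_i\cdot b-3z_i|y_i|^2\Big\}.\tag{7}$$

*Proof.* Assume first that $\Lambda$ and $\langle\Lambda\rangle_\infty$ are bounded. Then $b$ is bounded by (6).

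*Step 1: a representation of $u$.* Let $\zeta\sim N(0,1)$ and $Z\sim N(0,I)$ be independent of each other and of $\mathcal F_\infty$. Define a probability measure $\mathbb Q_\theta$ by
$$\frac{d\mathbb Q_\theta}{d\mathbb P}=\exp\Big\{\theta(\Lambda-\mathbb E\Lambda)-\frac{\theta^2}2\langle\Lambda\rangle_\infty\Big\}.$$
By Girsanov's theorem, $M-\theta\langle M,\Lambda\rangle$ is a $\mathbb Q_\theta$-local martingale with quadratic variation $\langle M\rangle$. By Lemma 1, $M_\infty-\theta b+\zeta\xi$ is standard Gaussian under $\mathbb Q_\theta$. Therefore
$$Y_\theta=\theta v+(I+\theta H)(M_\infty-\theta b+\zeta\xi)+\sqrt3\,\theta HZ$$
is Gaussian under $\mathbb Q_\theta$, with mean $\theta v$ and covariance
$$I+2\theta H+4\theta^2H^2=(I-2\theta H)^{-1}+O(|\theta|^3).$$

Let $\pi(\theta)=\gamma_1\{\zeta:Y_\theta\in K\}$. This random variable satisfies $\pi(0)=q$ and
$$e^{\theta\mathbb E\Lambda}\,(u(\theta)-q)=\mathbb E\big[e^{-\theta^2\langle\Lambda\rangle_\infty/2}\,e^{\theta\Lambda}(\pi(\theta)-q)\big]+O(|\theta|^3).$$
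Add the identities for $\theta$ and $-\theta$. With
$$\Delta(\theta)=e^{\theta\Lambda}(\pi(\theta)-q)+e^{-\theta\Lambda}(\pi(-\theta)-q),$$
we obtain
$$u''(0)+2\,\mathbb E[\Lambda]\,u'(0)=\lim_{\theta\to0}\mathbb E\big[e^{-\theta^2\langle\Lambda\rangle_\infty/2}\,\theta^{-2}\Delta(\theta)\big].\tag{8}$$

*Step 2: a bound on each needle.* Put $t_i=-\nu_i\cdot(v+HM_\infty-b+\sqrt3HZ)$. If $1+\theta x_i>0$ and $Y_\theta\in K$, then (5) gives
$$\varepsilon_i\zeta\le z_i(\theta):=\frac{z_i+\theta t_i+\theta^2\,y_i\cdot b}{1+\theta x_i}.$$
Whenever the interval $[-z_2(\theta),z_1(\theta)]$ is nonempty, it follows that
$$\pi(\theta)-q\le\sum_i\big[\Phi(z_i(\theta))-\Phi(z_i)\big].\tag{9}$$
At each sample point, (9) holds for all small $\theta$. With $w_i=z_i'(0)=t_i-z_ix_i$, we have $z_i''(0)=2y_i\cdot b-2x_iw_i$. Hence
$$\limsup_{\theta\to0}\theta^{-2}\Delta(\theta)\le\sum_i\phi(z_i)\big\{2\,y_i\cdot b+2(\Lambda-x_i)w_i-z_iw_i^2\big\}.\tag{10}$$

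*Step 3: domination.* We claim that there are deterministic constants $C$ and $\theta_0>0$ such that
$$\theta^{-2}\Delta(\theta)\le C\sum_i\phi(z_i)\big(x_i^2+\Lambda^2+|y_i\cdot b|\big)\qquad(0<|\theta|\le\theta_0).\tag{11}$$
Since $q>1/2$ and $\Lambda$ is bounded, we can choose $\theta_0$ so that $|\theta\Lambda|\le1/2$ and $e^{2|\theta\Lambda|}(1-q)\le q$. If $\pi(\theta)=0$ or $\pi(-\theta)=0$, then $\Delta(\theta)\le0$ and (11) holds.

Suppose that both are positive. Call $i$ *regular* if $|\theta x_i|\le1/2$ and $\theta^2|y_i\cdot b|\le1/2$. For an irregular index, discard its half-space by setting $z_i(\pm\theta)=\infty$. Then (9) holds for both $\theta$ and $-\theta$. Lemma 3 bounds the contribution of a regular index to $\Delta(\theta)$. An irregular index contributes at most $4\bar\Phi(z_i)\le4\phi(z_i)/z$, and it satisfies $1\le4\theta^2(x_i^2+|y_i\cdot b|)$. This proves (11).

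*Step 4: passage to the limit.* First take $H=0$ and $\Lambda=0$. Then (11) says that $\Delta(\theta)\le0$. Fatou's lemma, (8) and (10) give
$$\mathbb E\sum_iz_i\phi(z_i)(\nu_i\cdot v)^2\le-u''(0)<\infty .$$
Letting $v$ run through a basis proves the first assertion.

The right side of (11) is now integrable for every $H$. By Fatou's lemma, the left side of (8) is at most the expectation of the right side of (10). Write $w_i=\bar w_i-\sqrt3\,y_i\cdot Z$, where $\bar w_i$ is $\mathcal F_\infty$-measurable. Averaging over $Z$ turns the last two terms in the braces of (10) into
$$2(\Lambda-x_i)\bar w_i-z_i\bar w_i^2-3z_i|y_i|^2\le\frac{(\Lambda-x_i)^2}{z_i}-3z_i|y_i|^2 .$$
This proves (7) in the bounded case.

By (6), $\mathbb E|b|^2\le\operatorname{Var}\Lambda$, and $b$ is linear in $\Lambda$. Both sides of (7) are therefore continuous in $\Lambda\in L^2$. The general case follows by stopping the martingale $\Lambda$ when it or its quadratic variation becomes large. ∎

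### 3.3. Choice of the Multiplier

It remains to choose $\Lambda$ in (7). Define
$$J(t)=\frac{3t\,\phi(t)}{1-3t^2}\quad(t>0,\ t\ne1/\sqrt3),\qquad a_i=\frac{\phi(z_i)}{z_i}.$$
The next lemma compares a needle that has two endpoints with a needle that has one. It is proved in the appendix.

**Lemma 4.** *Let $z\ge1/\sqrt{12}$ and let $z_1,z_2$ satisfy (4).*

(a) $\sum_ia_i\le\phi(z)/z$.

(b) *If $z>1/\sqrt3$, then $\sum_iJ(z_i)\ge J(z)$.*

(c) *If $z_1<1/\sqrt3$, then $z_2>1$ and $\sum_iJ(z_i)\ge J(z)$.*

**Proposition 2.** *Let $K$ be any closed convex set with $\gamma_d(K)=\Phi(z)$, where $1/\sqrt{12}\le z<\infty$. For all $v$ and all symmetric $H$,*
$$u''(0)\le\frac{1-3z^2}{3z\,\phi(z)}\;u'(0)^2.\tag{12}$$

*Proof.* We may assume that $z>1/\sqrt{12}$ and $z\ne1/\sqrt3$. The two excluded values follow by applying (12) to $rK$ and letting $r\downarrow1$. We may also assume (2). Indeed, replacing $(K,v,H)$ by $(K\times(-\infty,R],\,v\oplus0,\,H\oplus0)$ multiplies $u$ by $\Phi(R)$, and we can let $R\to\infty$.

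Write $J=J(z)$, $u'=u'(0)$ and $u''=u''(0)$. We must show that $u''\le u'^2/J$.

*Case 1: $z>1/\sqrt3$.* Take $\Lambda$ constant, so that $b=0$. We have $|y_i|\ge|x_i|$ and
$$\max_{x\in\mathbb R}\ a_i\{(\Lambda-x)^2-3z_i^2x^2\}=-J(z_i)\Lambda^2 .$$
Thus (7) and Lemma 4(b) give $u''+2\Lambda u'\le-J\Lambda^2$. Choose $\Lambda=-u'/J$.

*Case 2: $z<1/\sqrt3$.* Now $J>0$. Put $y=\sum_i\phi(z_i)y_i$. The Cauchy–Schwarz inequality and Lemma 4(a) give
$$\frac{\|y\|^2}{J}\le\frac{\phi(z)}{zJ}\sum_iz_i\phi(z_i)\|y_i\|^2\le3\sum_iz_i\phi(z_i)\|y_i\|^2.\tag{13}$$
The last step uses $\phi(z)/(zJ)=(1-3z^2)/(3z^2)\le3$, which is equivalent to $z^2\ge1/12$.

By (6), $2y\cdot b\le J\langle\Lambda\rangle_\infty+\|y\|^2/J$. Also $|y_i|^2=x_i^2+\|y_i\|^2$ and $\mathbb E\langle\Lambda\rangle_\infty=\operatorname{Var}\Lambda$. Substituting these facts and (13) into (7) yields
$$u''+2\,\mathbb E[\Lambda]\,u'+J(\mathbb E\Lambda)^2\le\mathbb E\,\Gamma,\qquad\Gamma:=J\Lambda^2+\sum_ia_i\{(\Lambda-x_i)^2-3z_i^2x_i^2\}.\tag{14}$$
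Choose
$$\Lambda=\frac{\sum_ia_ix_i}{J+\sum_ia_i},$$
which is in $L^2$ by the first assertion of Proposition 1. Then
$$\Gamma=\sum_ia_i(1-3z_i^2)x_i^2-\frac{(\sum_ia_ix_i)^2}{J+\sum_ia_i}.$$

We show that $\Gamma\le0$ on every needle. This is clear if $z_1\ge1/\sqrt3$. Otherwise put
$$r_i=a_ix_i,\qquad \beta_i=\frac{a_i}{1-3z_i^2}=a_i+J(z_i).$$
If $z_2=\infty$, then $z_1=z$ and $\Gamma=0$. If $z_2<\infty$, Lemma 4(c) gives $\beta_1>0>\beta_2$ and $\beta_1+\beta_2\ge J+a_1+a_2>0$. Therefore
$$\Gamma\le\frac{r_1^2}{\beta_1}+\frac{r_2^2}{\beta_2}-\frac{(r_1+r_2)^2}{\beta_1+\beta_2}=\frac{(\beta_2r_1-\beta_1r_2)^2}{\beta_1\beta_2(\beta_1+\beta_2)}\le0 .$$
Now (14) gives $u''\le-2\,\mathbb E[\Lambda]\,u'-J(\mathbb E\Lambda)^2\le u'^2/J$. ∎

### 3.4. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $g=\Phi^{-1}(u_K)$. Along any line in $(m,A)$-space,
$$u'=\phi(g)g',\qquad u''=\phi(g)(g''-gg'^2).$$
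Thus (12) says that $g''\le g'^2/(3g)$ wherever $u_K\ge q_0$. This is equivalent to $(g^{2/3})''\le0$. Hence $g^{2/3}$ is concave on every segment contained in $\{u_K\ge q_0\}$.

It remains to prove that this set is convex. Let $(m^t,A^t)$, $0\le t\le1$, be a segment whose endpoints belong to it. Since $q_0>1/2$, both $m^0$ and $m^1$ lie in the interior of $K$, and so does every $m^t$. Consequently, $u_K(m^t,rA^t)$ is strictly increasing in $r$ and tends to $1$ uniformly in $t$.

The function $\mu(r)=\min_tu_K(m^t,rA^t)$ is continuous. If $\mu(1)<q_0$, choose $r>1$ with $\mu(r)=q_0$. On the segment $(m^t,rA^t)$, the function $g^{2/3}$ is then concave, so its minimum is attained at an endpoint. But $u_K>q_0$ at both endpoints, a contradiction. ∎

*Proof of Theorem 2.* Part (i) follows from (1) and Theorem 1. In part (ii), (b) implies (a) because an increasing concave function of a concave function is concave.

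Assume (a), and let $[t_0,t_1]$ be a compact interval in the domain of the function in (b). Apply Example 1 to the segment $x=a=t$, $t\in[t_0,t_1]$. For small $\varepsilon$, the values of $P$ on this segment lie in $\mathcal I$. Letting $\varepsilon\to0$ exhibits $F(\Phi(t^{3/2}))$ as a limit of concave functions. ∎

*Proof of Corollary 1.* Put $z=t^{3/2}$. The second derivatives of $\Phi(t^{3/2})$ and $\log\Phi(t^{3/2})$ have the signs of
$$\frac1{3z}-z\qquad\text{and}\qquad\frac1{3z}-z-\frac{\phi(z)}{\Phi(z)},$$
respectively. Both expressions are strictly decreasing, because the derivative of $z+\phi(z)/\Phi(z)$ is the variance of a truncated standard normal variable. They vanish at $1/\sqrt3$ and $z_\star$, respectively. Finally, $F=(\Phi^{-1})^\alpha$ gives $t^{3\alpha/2}$, which is strictly convex for $\alpha>2/3$. Apply Theorem 2. ∎

## 4. Allocation Policy

### 4.1. Optimality Conditions

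Let $f_i$ and $F_i$ be the density and distribution function of $\bar X_i$, so that $P=\int f_1\prod_{j\ge2}F_j\,dx$. Put $c_i=-\partial^2P/\partial m_i^2$. Differentiation gives
$$c_j=\frac{T_j}{\sigma_j^2}\int(x-m_j)\,f_1f_j\prod_{l\ne1,j}F_l\,dx\qquad(j\ge2).$$
A common shift of the means leaves $P$ unchanged, so $\partial_{m_1}^2P=(\sum_{j\ge2}\partial_{m_j})^2P$. Hence
$$c_1=\sum_{j\ge2}c_j-\tau,\qquad\tau=\sum_{\substack{j,l\ge2\\ j\ne l}}\int f_1f_jf_l\prod_{r\ne1,j,l}F_r\,dx.\tag{15}$$
The quantity $\tau$ measures three-way ties for first place that involve the best alternative. It is positive when $k\ge3$. By the heat equation, the marginal value of sampling alternative $i$ is
$$s_i:=\frac{\partial P}{\partial T_i}=\frac{\sigma_i^2c_i}{2T_i^2}.$$

We need two further facts. First, keeping a single pairwise comparison shows that
$$P(\mathbf T)\le\Phi\big((m_1-m_k)\sqrt{T_i}/\sigma_i\big)\qquad\text{for every }i.\tag{16}$$
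Second, if $P(\mathbf T)\ge q_0$, then $r\mapsto[\Phi^{-1}(P(r\mathbf T))]^{2/3}$ is concave and strictly increasing on $[1,\infty)$. Its derivative at $r=1$ is thus positive, which means that
$$\textstyle\sum_ip_is_i>0.\tag{17}$$

**Theorem 3.** *Suppose that some allocation with budget $T$ has PCS at least $q_0$. Then PCS has a unique maximizer among allocations with budget $T$. It is the only such allocation that satisfies $P\ge q_0$ and*
$$\begin{cases}\dfrac{\sigma_j^2c_j}{p_j^2}=\dfrac{\sigma_l^2c_l}{p_l^2},\qquad 2\le j,l\le k,\\[3mm]\dfrac{p_1^2}{\sigma_1^2}=\Big(1-\dfrac{\tau}{\sum_{j\ge2}c_j}\Big)\displaystyle\sum_{j\ge2}\frac{p_j^2}{\sigma_j^2}.\end{cases}\tag{18}$$
*For $k\ge3$, it satisfies $p_1^2/\sigma_1^2<\sum_{j\ge2}p_j^2/\sigma_j^2$.*

*Proof.* By (16) and Theorem 2, the ratios with $P(T\mathbf p)\ge q_0$ form a compact convex subset of the open simplex. A maximizer therefore exists, and it satisfies $s_1=\dots=s_k$. Conversely, any point of this subset with equal $s_i$ is a stationary point of the concave function $[\Phi^{-1}(P)]^{2/3}$, and hence is a maximizer.

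The first line of (18) says that $c_j=\mu p_j^2/\sigma_j^2$ for all $j\ge2$ and some $\mu$. If $\mu\le0$, then (15) makes every $s_i$ nonpositive, contrary to (17). So $\mu>0$. The remaining condition $c_1=\mu p_1^2/\sigma_1^2$ is then equivalent to the second line of (18). The strict inequality follows from $\tau>0$.

If there were two maximizers, $P$ would be constant on the segment joining them. The function $P$ is real analytic on $(0,\infty)^k$. It would thus be constant on the whole chord of the open simplex through these points. Some $T_i$ tends to zero at the end of the chord, which contradicts (16). ∎

**Remark 1.** The conditions of Glynn and Juneja (2004) and of Shi et al. (2024) both contain the equality $p_1^2/\sigma_1^2=\sum_{j\ge2}p_j^2/\sigma_j^2$. Shi et al. argue that ignoring simultaneous incorrect comparisons leads to oversampling the best alternative. Equation (18) gives the exact correction to this balance equation. The continuation argument for uniqueness is adapted from their proof for the truncated expansion.

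### 4.2. The Least Budget for a Target PCS

Fix $q\in[q_0,1)$. For $\mathbf p$ in the open simplex, let $T_q(\mathbf p)$ be the unique budget $T$ with $P(T\mathbf p)=q$. Define
$$G_q(\mathbf p)=\frac1{T_q(\mathbf p)},\qquad\eta(\mathbf p)=\frac{\sum_ip_is_i}{\max_is_i},$$
where the $s_i$ are evaluated at the allocation $T_q(\mathbf p)\mathbf p$. The large deviations theorem of Glynn and Juneja (2004) can be written as
$$\lim_{q\uparrow1}\ G_q(\mathbf p)\log\frac1{1-q}=\min_{j\ge2}\frac{(m_1-m_j)^2}{2(\sigma_1^2/p_1+\sigma_j^2/p_j)}.$$
The limit is concave in $\mathbf p$. We show that the same is true of $G_q$ itself, so that the vertex-direction method of optimal design (Wynn 1970, Fedorov 1972) applies.

**Algorithm 1 (Exact budget allocation).** The inputs are $q\in[q_0,1)$ and $\varepsilon\in(0,1)$.

1. Start from any $\mathbf p$ in the open simplex.
2. Compute $T_q(\mathbf p)$, the scores $s_i$, and $\eta(\mathbf p)$.
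3. If $\eta(\mathbf p)\ge1-\varepsilon$, return the allocation $T_q(\mathbf p)\mathbf p$.
4. Otherwise choose $i$ with the largest $s_i$. Replace $\mathbf p$ by a maximizer of $G_q$ on the segment from $\mathbf p$ to the $i$th vertex of the simplex, and go to step 2.

**Theorem 4.** *The function $G_q$ is smooth and concave on the open simplex, and it has a unique maximizer. For every $\mathbf p$,*
$$\eta(\mathbf p)\,T_q(\mathbf p)\le\min_{\mathbf p'}T_q(\mathbf p')\le T_q(\mathbf p).\tag{19}$$
*Algorithm 1 stops after $O(\varepsilon^{-2})$ iterations, with a constant depending on the instance, $q$ and the starting point. Its output has PCS equal to $q$ and budget at most $(1-\varepsilon)^{-1}$ times the minimum.*

*Proof.* Extend $G=G_q$ to $(0,\infty)^k$ by homogeneity of degree one, so that $P(\mathbf p/G(\mathbf p))=q$. The points $\mathbf p/G(\mathbf p)$ and $\mathbf p'/G(\mathbf p')$ lie in $D_q$. So does their convex combination $(\mathbf p+\mathbf p')/(G(\mathbf p)+G(\mathbf p'))$. Thus $G$ is superadditive, and hence concave. By (17) and the implicit function theorem, $G$ is smooth and
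$$\partial_iG=\frac{G\,s_i}{\sum_jp_js_j}.$$
Concavity and homogeneity give $G(\mathbf p')\le\nabla G(\mathbf p)\cdot\mathbf p'\le G(\mathbf p)/\eta(\mathbf p)$ on the simplex. This is (19).

By (16), $G$ tends to zero at the boundary of the simplex, so it has a maximizer. Any maximizer also maximizes PCS at the budget $\min T_q$. It is therefore unique by Theorem 3.

The iterates stay in a compact superlevel set of $G$, and the Hessian of $G$ is bounded on a neighborhood of that set. In step 4, the derivative toward the chosen vertex is $G(\mathbf p)(1/\eta(\mathbf p)-1)\ge\varepsilon G(\mathbf p)$. Each iteration therefore increases $G$ by at least a constant multiple of $\varepsilon^2$. Since $G$ is bounded, the iteration bound follows. The budget guarantee is (19). ∎

**Remark 2.** Inequality (19) certifies the efficiency of any proposed sampling ratios, including those computed from an approximation. Under the hypothesis of Theorem 3, the fixed-budget optimum can be found by bisection on $q$. By the monotonicity result of Fogarty (2026) stated in Section 1, rounding every $T_i$ up preserves $P\ge q$. This costs fewer than $k$ replications.

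## 5. Extensions

### 5.1. Low-Confidence Scenarios

Some lower bound on PCS is necessary, even for convexity of the sets $D_q$.

**Proposition 3.** *For every $\varepsilon>0$, there are an instance and two allocations with the same budget, each with PCS at least $1/2-\varepsilon$, whose average has PCS at most $\varepsilon$.*

*Proof.* Apply Example 1 to the segment joining $(x,a)=(R,0)$ and $(x,a)=(R^{-4},-R)$. The values of $\Phi(a\sqrt x)$ at its endpoints are $1/2$ and $\Phi(-1/R)$. The value at its midpoint tends to zero as $R\to\infty$. ∎

The value of PCS thus gives a measure of confidence that does not depend on the instance.

| Level of PCS | Behavior in the allocation |
|---|---|
| below $1/2$ | superlevel sets can be nonconvex |
| at least $1/2$ | monotone (Fogarty 2026) |
| at least $q_0\approx0.614$ | convex superlevel sets; $[\Phi^{-1}(P)]^{2/3}$ concave, with sharp exponent |
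| at least $q_1\approx0.638$ | log-concave, with sharp threshold |
| at least $q_2\approx0.718$ | concave, with sharp threshold |

We do not claim that $q_0$ is sharp. It arises from (13), and we have not determined whether $D_q$ is always convex for $1/2\le q<q_0$.

### 5.2. Other Selection Problems

Theorem 1 allows any convex region and any precision matrix. Suppose that a replication of type $e$ gives a Gaussian linear observation of a parameter $m$, with known information matrix $A_e\succeq0$, and that $\sum_eA_e\succ0$. The generalized least squares estimator then has law $N(m,(\sum_eT_eA_e)^{-1})$. Its precision is linear in the allocation, so Theorem 2(i) holds whenever the estimates that lead to a correct decision form a convex set.

This includes selecting a top subset, recovering a complete ranking, and selecting the best alternative in every context under a linear metamodel. It also includes blocks of alternatives simulated with common random numbers and known covariance. The conclusion persists for the worst-case PCS over any family of instances, because intersections preserve convexity and infima preserve concavity.

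### 5.3. An Ehrhard Inequality with Different Covariances

The convex set may vary as well.

**Corollary 2.** *Let $K_0,K_1\subset\mathbb R^d$ be convex and let $A_0,A_1\succ0$. For $t\in[0,1]$, put*
$$K_t=(1-t)K_0+tK_1,\qquad A_t=(1-t)A_0+tA_1,\qquad g_t=\Phi^{-1}(u_{K_t}(0,A_t)).$$
*If $g_0,g_1\in[1/\sqrt{12},\infty)$, then $g_t\ge\big[(1-t)g_0^{2/3}+t\,g_1^{2/3}\big]^{3/2}$.*

*Proof.* By dilation and inner approximation, we may assume that $K_0$ and $K_1$ are compact and that $g_0,g_1>1/\sqrt{12}$. Then $g_t$ is continuous on $[0,1]$. Let $\mathcal K$ be the convex hull of $(K_0\times\{0\})\cup(K_1\times\{1\})$. Its section at height $t$ is $K_t$. For $0<t<1$,
$$u_{\mathcal K}\big((0,t),\,A_t\oplus R\big)\to\Phi(g_t)\qquad\text{as }R\to\infty .$$
Apply Theorem 1 for $t\in[\delta,1-\delta]$, let $R\to\infty$, and then let $\delta\to0$. ∎

Theorem 1.3 of Milman, Nakamura and Tsuji (2026) holds at every probability level and uses the geometric mean of the covariances, but it requires centered sets. Corollary 2 uses the harmonic mean of the covariances and requires no centering.

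## 6. Conclusions

For Gaussian alternatives, exact finite budget allocation is a convex problem at every PCS level above approximately $0.614$, however many alternatives there are. The transformation $[\Phi^{-1}(\cdot)]^{2/3}$ describes precisely how much concavity holds across all instances. The optimal allocation is unique, and it can be computed and certified using one-dimensional integrals.

Two questions remain. The first is whether convexity extends down to $1/2$. The second concerns sequential procedures. Our results describe the static optimum for given parameters, and tracking an estimated allocation need not reproduce its error probability (Li and Wan 2026). Theorems 3 and 4 provide an exact benchmark for measuring that loss at a finite budget.

## References

Chen C-H, Lin J, Yücesan E, Chick SE (2000) Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynam. Systems* 10:251–270.

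Cordero-Erausquin D, Fradelizi M, Maurey B (2004) The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214:410–427.

Ehrhard A (1983) Symétrisation dans l'espace de Gauss. *Math. Scand.* 53:281–301.

Eldan R (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23:532–569.

Fedorov VV (1972) *Theory of Optimal Experiments* (Academic Press).

Fogarty CB (2026) Gaussian comparison above the median. arXiv:2607.06874.

Frazier PI, Powell WB (2010) Paradoxes in learning and the marginal value of information. *Decision Anal.* 7:378–403.

Glynn P, Juneja S (2004) A large deviations perspective on ordinal optimization. *Proc. 2004 Winter Simulation Conf.*, 577–585.

Henrion R, Strugarek C (2008) Convexity of chance constraints with independent random variables. *Comput. Optim. Appl.* 41:263–276.

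Klartag B (2018) Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.* 28. arXiv:1702.02315.

Kook Y, Vempala SS (2025) The localization method for high-dimensional inequalities. arXiv:2512.10848.

Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Loyka S, Kostina V, Gagnon F (2013) On convexity of error rates in digital communications. arXiv:1304.8102.

Milman E, Nakamura S, Tsuji H (2026) Gaussian inequalities with different covariance matrices – the heterovariant Gaussian Brunn–Minkowski inequality. arXiv:2610.13596.

Nayar P, Tkocz T (2013) A note on a Brunn–Minkowski inequality for the Gaussian measure. *Proc. Amer. Math. Soc.* 141:4027–4030.

Peng Y, Chen C-H, Fu MC, Hu J-Q (2015) Non-monotonicity of probability of correct selection. *Proc. 2015 Winter Simulation Conf.*

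Revuz D, Yor M (1999) *Continuous Martingales and Brownian Motion*, 3rd ed. (Springer).

Shi X, Peng Y, Tuffin B (2024) Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection. arXiv:2411.10695.

van Handel R (2018) The Borell–Ehrhard game. *Probab. Theory Related Fields* 170:555–585.

Wynn HP (1970) The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* 41:1655–1664.

## Appendix. Proofs of the Example and Lemmas

*Proof of Example 1.* Choose $L$ so large that $y:=1+2a/L\in[1/2,2]$ on $S$, and let $N>\max(L,2)$ be an integer. Set $T=3+\max_Sx$. The instance has $k=N+2$ alternatives.

- The best alternative has mean $0$ and variance $1$. It receives $x$ replications.
- There are $N$ competitors with mean $-L$ and variance $L^2/(2N\log N)$. Each receives $y/N$ replications.
- The last alternative has mean $-N$ and variance $1$. It receives $T-x-y\ge1$ replications.

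This allocation is affine in $(x,a)$ and has budget $T$. Multiplying all variances and sample sizes by a common constant changes nothing, so the sample sizes can be made as large as desired.

The probability that the last alternative beats the best tends to zero uniformly on $S$ as $N\to\infty$. The largest sample mean among the competitors has the law of $-L+L\rho_N/\sqrt y$. Here $\rho_N$ is the maximum of $N$ independent standard normal variables divided by $\sqrt{2\log N}$, so $\rho_N\to1$ in probability. Since $\Phi$ is bounded and Lipschitz,
$$P(\mathbf T(x,a))\to\Phi\Big(\sqrt x\,L\big(1-(1+2a/L)^{-1/2}\big)\Big)$$
uniformly on $S$. As $L\to\infty$, the right side tends uniformly to $\Phi(a\sqrt x)$. ∎

*Proof of Lemma 3.* The positive constants below depend only on $z$. Define
$$\psi(r)=\int_0^re^{-zy-y^2/2}\,dy .$$
For $\tilde z\ge z$ and $r$ of either sign,
$$\Phi(\tilde z+r)-\Phi(\tilde z)=\phi(\tilde z)\int_0^re^{-\tilde zy-y^2/2}\,dy\le\phi(\tilde z)\psi(r).$$
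Put $r_\pm=(\tilde z\pm t+s)/(1\pm x)-\tilde z$. It suffices to bound $e^\delta\psi(r_+)+e^{-\delta}\psi(r_-)$.

Write $r=r_+$ and $\rho=\min(|r|,1)$. Since $(1+x)r_++(1-x)r_-=2s$,
$$r_-=-\alpha r+\frac{2s}{1-x},\qquad\alpha=\frac{1+x}{1-x}\in[1/3,3],\qquad|\alpha-1|\le4|x|.$$
The functions $\psi(y)$, $\psi'(y)$ and $y\psi'(y)$ are bounded. Hence
$$|\psi(\pm r)|\le C\rho,\qquad|\psi(r_-)-\psi(-r)|\le C(|x|\rho+|s|).$$
Moreover,
$$\psi(r)+\psi(-r)=-2\int_0^{|r|}\sinh(zy)\,e^{-y^2/2}\,dy\le-c\rho^2 .$$
Combining these bounds gives
$$e^\delta\psi(r_+)+e^{-\delta}\psi(r_-)\le-c\rho^2+C'(|x|+|\delta|)\rho+C'|s|\le C''(x^2+\delta^2+|s|).\qquad∎$$

*Proof of Lemma 4.* All assertions are immediate if $z_2=\infty$, so assume that $z_2<\infty$. The function $h(t)=\phi(t)/(t\bar\Phi(t))$ is decreasing on $(0,\infty)$, because
$$\frac1{h(t)}=\int_0^\infty e^{-y-y^2/(2t^2)}\,dy .$$

(a) By (4), $\sum_ia_i=\sum_ih(z_i)\bar\Phi(z_i)\le h(z)\bar\Phi(z)=\phi(z)/z$.

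(b) On $(1/\sqrt3,\infty)$, the function
$$\frac{-J(t)}{\bar\Phi(t)}=h(t)\,\frac{3t^2}{3t^2-1}\tag{20}$$
is positive and decreasing. The argument of (a) gives $-\sum_iJ(z_i)\le-J(z)$.

(c) By (4),
$$\bar\Phi(z_2)=\Phi(z_1)-\Phi(z)\le\frac{1/\sqrt3-1/\sqrt{12}}{\sqrt{2\pi}}<0.12<\bar\Phi(1),$$
so $z_2>1$. The value of (20) at $t=1$ is $3\phi(1)/(2\bar\Phi(1))<3$. Hence $-J(z_2)\le3\bar\Phi(z_2)$. On $(0,1/\sqrt3)$,
$$J'(t)=3\phi(t)\,\frac{1+2t^2+3t^4}{(1-3t^2)^2}\ge3\phi(t).$$
Therefore
$$J(z_1)-J(z)\ge3\big(\Phi(z_1)-\Phi(z)\big)=3\bar\Phi(z_2)\ge-J(z_2).\qquad∎$$
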